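\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\eps}{\epsilon}
\newcommand{\Uni}{\mathcal{U}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ZN}{\mathbb{Z}_N}

\begin{document}

\title{Pan-private Distinct Counts: When a Biased Bit Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream adds positive and negative integers to the accounts of $m$ users,
and we want to know the number $D$ of nonzero accounts. An algorithm for this
task is \emph{pan-private} if it protects each user even from an intruder who
reads its memory. The main theorem of Mir, Muthukrishnan, Nikolov and
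Wright~\cite{MMNW10} says that a pan-private streaming algorithm can return
$(1\pm\eps)D\pm\polylog m$.

We give a short, elementary proof. The algorithm keeps counters modulo a power
of two, each starting at a random value with a slightly biased top bit. A
nearly uniform counter hides whatever is added to it, which gives privacy. The
bias survives only if the accounts feeding the counter sum to zero modulo that
power, which gives the estimate. The only result we cite in the proof is
Hoeffding's inequality, and we need neither real arithmetic nor a random
oracle. We also prove the accompanying $\Omega(\sqrt m)$ lower bound on purely
additive error without any decoding theorem.
\end{abstract}

\section{Introduction}

Suppose a log arrives one record at a time, and a record $(i,d)$ adds the
integer $d$ to the account of a user $i$ from a universe of size $m$. The
records might be loans and returns at a library. The \emph{distinct count} $D$
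is the number of nonzero accounts, here the number of readers who still hold a
book. A reader has two things to worry about.
\begin{itemize}
\item \emph{The published count may give her away.} Differential
  privacy~\cite{DMNS} rules this out.
\item \emph{The memory of the algorithm may be seized.} Pan-privacy, due to
  Dwork, Naor, Pitassi, Rothblum and Yekhanin~\cite{DNPRY}, extends the
  guarantee to one snapshot of the memory, hash functions included.
\end{itemize}

The main result of Mir et al.~\cite[Theorem~4, restated as Theorem~5]{MMNW10}
is an $\alpha$-pan-private estimate of $D$ with error
\begin{equation}\label{eq:target}
  \eps D+\poly\bigl(\log m,\ \log(1/\delta),\ 1/\alpha\bigr).
\end{equation}
It allows negative updates and assumes a known bound $Z$ on the accounts. The
failure probability is $(r+1)\delta$, where
$r=\Theta(\eps^{-2}\log(1/\delta))$ is taken to be polylogarithmic in $m$.

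The difficulty is sensitivity. A sketch that counts an account of size $1$ and
an account of size $Z-1$ alike can be moved a long way by a single user. The
argument of~\cite{MMNW10} uses real-valued stable sketches and has an error at
just this point, which the conference version~\cite{MMNW11} repairs by changing
the algorithm. The theorem must therefore be read as asserting that an
algorithm with guarantee~\eqref{eq:target} exists (see
Section~\ref{sec:prior}). The simplest later approach we know, by Pagh and
Stausholm~\cite{PS}, works over $\mathbb{F}_2$ with fully random hash functions
and does not cover signed integer updates.

\paragraph{Our Contributions}
\begin{itemize}
\item \emph{Upper bound.} We prove the theorem for signed integer updates, with
  pure user-level pan-privacy, failure probability $\delta$, and error
  \[
    \eps D+O\bigl(\eps^{-2}\alpha^{-4}\log^5(m/\delta)\bigr).
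  \]
  Since $\eps^{-2}=O(r)$, this gives~\eqref{eq:target}. Three choices keep the
  proof short. The counters wrap around, so the size of a user's contribution
  never has to be bounded. They sample users independently of each other, so a
  plain average concentrates. Finally, every sampling rate yields an
  underestimate, so we can output the largest one and need not search for the
  right rate.
\item \emph{Lower bound.} The title of~\cite{MMNW10} refers to a companion
  result: purely additive error $o(\sqrt m)$ is impossible with any amount of
  memory. It is derived there from the decoding theorems of~\cite{DN,DMT}, for
  success probability close to $1$. We prove it directly, for every constant
  success probability.
\end{itemize}

Two comments are in order. (1) The additive term has to depend on $\eps$, as
the lower bound shows for $\eps=1/m$. In~\eqref{eq:target} this dependence is
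absorbed by the assumption on $r$. (2) We have favored a short proof over small
exponents. Our exponents are larger than those obtained for sets in~\cite{PS},
and we keep more counters than the $r$ real numbers of the uncorrected
algorithm in~\cite{MMNW10}. Space and update time are polylogarithmic in $m$
whenever $1/\eps$, $1/\alpha$, $\log(1/\delta)$ and $\log Z$ are.

\paragraph{Map.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:count} reviews
earlier work and then proves the two bounds; the whole proof of the main
theorem is in Section~\ref{sec:alg}. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notation}

The universe $\Uni$ consists of $m\ge2$ IDs. A \emph{stream} is a sequence of
updates $(i,d)\in\Uni\times\mathbb{Z}$, of either sign (the \emph{turnstile}
model). At any moment the \emph{state vector} $\va$ has as its entry $a_i$ the
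sum of the updates to $i$ so far. We call $i$ \emph{live} if $a_i\ne0$, and $D$
is the number of live IDs. We write $\log$ for $\log_2$, and a \emph{sign} is a
random variable with values in $\{-1,1\}$.

\begin{fact}[Hoeffding~\cite{Hoeffding}]\label{fact:hoeffding}
The average of $k$ independent signs differs from its expectation by more than
$\tau>0$ with probability at most $2e^{-k\tau^2/2}$.
\end{fact}

We use the standard pairwise independent sampler. Put $L=\lceil\log m\rceil$
and regard the IDs as distinct vectors in $\mathbb{F}_2^L$. For $n$ a power of
two, a \emph{sample of rate $1/n$} is the set $A=\{i\in\Uni: Mi=v\}$, where the
$(\log n)\times L$ matrix $M$ and the vector $v$ are independent and uniform
over $\mathbb{F}_2$. It is stored in $(L+1)\log n$ bits. For $i\ne j$,
\begin{equation}\label{eq:pairwise}
  \Pr[i\in A]=\frac1n,\qquad
  \Pr[i,j\in A]=\Pr[M(i-j)=0,\ v=Mi]=\frac1{n^2}.
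\end{equation}

\subsection{Pan-privacy}

As in~\cite{DNPRY,MMNW10}, there is a single unannounced intrusion. Processing
an update or answering the query is an atomic step, and the intruder sees
everything that the algorithm keeps between steps.

A \emph{run} is a stream with two marked moments, the intrusion and the query.
Let $\vb$ and $\va$ be the state vectors at these moments. Two runs are
\emph{neighbors} if $(b_i,a_i)=(b'_i,a'_i)$ for all but at most two IDs $i$.

\begin{defn}\label{def:pan}
The \emph{view} of a run is the pair formed by the memory at the intrusion and
the answer to the query. An algorithm is \emph{$\alpha$-pan-private} if the
views $V,V'$ of any two neighboring runs satisfy
$\Pr[V\in Y]\le e^\alpha\Pr[V'\in Y]$ for every set $Y$.
\end{defn}

In~\cite{MMNW10}, a neighbor arises by moving updates from one ID to another.
This changes two entries of the state vector, so Definition~\ref{def:pan}
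implies the guarantee required there. It also covers a query made long after
the intrusion.

\section{Distinct Count Estimation}\label{sec:count}

\subsection{Prior Approaches}\label{sec:prior}

\paragraph{Stable sketches}
Following~\cite{CDIM}, Algorithm~1 of~\cite{MMNW10} stores $r$ products
$X_j\cdot\va$, where $X_j$ has $m$ independent $p$-stable entries and $p$ is
small. It adds Laplace noise of scale proportional to $\|X_j\|_\infty$ and
returns a scaled median of the $p$th powers of the absolute values. The
analysis treats $\|X_j\|_\infty$ as a constant. However, a $p$-stable variable
has $\Pr[|X|^p>x]=\Theta(1/x)$ for large $x$. If $m$ grows and the other
parameters are fixed, then with probability tending to $1$ every
$\|X_j\|_\infty^p$ exceeds $\sqrt m$, and the output exceeds $m^{1/3}$ even
when $D=0$. So that particular algorithm does not satisfy~\eqref{eq:target}.
Pagh and Stausholm~\cite[Section~2.2]{PS} already report that the sensitivity
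analysis is in error, and that~\cite{MMNW11} corrects it with a slower method
based on the exponential mechanism.

\paragraph{Bit sketches}
The work closest to ours is~\cite{PS}. It hashes a set into parity buckets at
geometrically decreasing sampling rates, building on Kushilevitz, Ostrovsky and
Rabani~\cite{KOR}, and flips each bit at random. The decoder inverts an
occupancy formula to get a confidence interval at each rate, intersects the
intervals, and tests whether the intersection is narrow. Both~\cite{PS} and
Hehir, Ting and Cormode~\cite{HTC} also handle repeated insertions, but not
together with deletions. Other private sketches keep their hash functions
secret~\cite{SST,DTT}, which an intrusion does not permit. The recent turnstile
algorithms of~\cite{ACS} concern continual release and protect single updates
rather than users.

\paragraph{What we borrow}
Starting a linear sketch from noise is the idea of~\cite{MMNW10}. Recording
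presence in the bias of a bit, and adding fresh noise to the output, come
from~\cite{DNPRY}; the variant in which presence erases the bias appears
in~\cite{PS,BCJM,HTC}. Modular counters with random multipliers are used for
non-private distinct counts in~\cite{KNW,Wang}, and isolating one element by
pairwise independence is the argument of Valiant and Vazirani~\cite{VV}. What
we add is the biased top bit, which carries these ideas over to integer
updates, and an arrangement of the counters that needs very little analysis.

\subsection{Pan-Private Algorithm}\label{sec:alg}

Let $\eps,\delta,\alpha\in(0,1]$; for larger $\alpha$, use $\alpha=1$. Let
$Z\ge2$, and let $N$ be the least power of two with $N\ge Z$. For
$z\in\ZN=\{0,\dots,N-1\}$ put $\sgn(z)=1$ if $z<N/2$ and $\sgn(z)=-1$
otherwise. Thus $\sgn$ reads the top bit, and adding $N/2$ reverses it. Set
\[
  \Delta=\Bigl\lceil\log\frac{6m}{\delta}\Bigr\rceil,\qquad
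  \beta=\frac{\eps^2}{16},\qquad
  \gamma\le\frac{\alpha}{12\Delta},\qquad
  k\ge\frac{2\ln(4L/\delta)}{\gamma^4\beta^2},
\]
where $\gamma$ is the largest and $k$ the smallest power of two satisfying its
inequality. The \emph{scales} are the $L$ numbers $2k,4k,\dots,2^Lk$.

\begin{algorithm}[H]
\caption{Pan-private estimate of $D$}\label{alg:main}
\begin{description}
\item[Start.] For each scale $n$ create $k$ counters. Each counter has a sample
  $A$ of rate $1/n$, a uniform multiplier $u\in\ZN$, and a value $c\in\ZN$ that
  starts at a random $\eta$ with
  \[
    \Pr[\eta=z]=\frac{1+\gamma\sgn(z)}{N}.
  \]
  All these choices are independent.
\item[Update $(i,d)$.] Call $i$ \emph{overloaded} if it lies in more than
  $\Delta$ of the $kL$ samples. If so, do nothing. Otherwise set
  $c\leftarrow c+ud \bmod N$ in every counter whose sample contains $i$.
\item[Query.] Each counter draws a fresh independent sign $\xi$ of mean
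  $\gamma$ and forms its \emph{vote} $s=\xi\sgn(c)$. With $\bar s_n$ the
  average vote at scale $n$, return
  \[
    \tilde D=\max_n \tilde D_n,\qquad\text{where }
    \tilde D_n=n\bigl(1-\bar s_n/\gamma^2-\beta\bigr).
  \]
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $\alpha$-pan-private. If $|a_i|<Z$ for all $i$ at
the time of the query, then with probability at least $1-\delta$,
\[
  (1-\eps)D-O\bigl(\eps^{-2}\alpha^{-4}\log^5(m/\delta)\bigr)
  \ \le\ \tilde D\ \le\ D .
\]
The space in bits, including all stored randomness, and the time per operation
are polynomial in $\log(m/\delta)$, $\log Z$, $1/\eps$ and $1/\alpha$.
\end{theorem}

The proof uses one lemma for privacy and one for the mean of a vote.

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:main} is $\alpha$-pan-private.
\end{lemma}
\begin{proof}
Fix the samples and multipliers, which do not depend on the input. The view is
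then determined by each counter's value at the intrusion and its vote. For one
counter this pair is $(\eta+x,\ \xi\sgn(\eta+y))$, with shifts $x,y\in\ZN$
determined by the run. The pair is a bijective function of $(\eta,\xi)$. So,
whatever the shifts, it takes each of its $2N$ values with probability between
$(1-\gamma)^2/(2N)$ and $(1+\gamma)^2/(2N)$.

The pairs of different counters are independent. An ID affects at most $\Delta$
counters, so two neighboring runs have the same shifts in all but at most
$2\Delta$ counters. Hence the probability of any outcome changes by a factor of
at most
\[
  \Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^{4\Delta}
  \le(1+3\gamma)^{4\Delta}\le e^{\alpha}.\qedhere
\]
\end{proof}

For accuracy, consider the \emph{ideal} algorithm that uses the same coins but
processes overloaded IDs like all others. Its votes are independent.

\begin{lemma}\label{lem:vote}
If $|a_i|<Z$ for all $i$, a vote $s$ of the ideal algorithm at scale $n$
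satisfies
\[
  \frac Dn-\frac{D^2}{n^2}\ \le\ 1-\frac{\expect[s]}{\gamma^2}\ \le\ \frac Dn .
\]
\end{lemma}
\begin{proof}
The vote is $\xi\sgn(\eta+uT)$, where $T=\sum_{i\in A}a_i \bmod N$. Condition
on $A$. If $T=0$, the vote has mean $\gamma^2$. If $T\ne0$, then $wT=N/2$ for
some $w\in\ZN$, because $N$ is a power of two. Replacing $u$ by $u+w$ preserves
its distribution and reverses the vote, so the mean is $0$. Therefore
$1-\expect[s]/\gamma^2=\Pr[T\ne0]$.

For $T\ne0$ it is necessary that $A$ contain a live ID, which has probability
at most $D/n$. Since $0<|a_i|<N$ for live $i$, it is sufficient that $A$
contain exactly one. By~\eqref{eq:pairwise}, each live ID is the only live ID
in $A$ with probability at least $1/n-D/n^2$, and these $D$ events are
disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}. The number $\lambda$ of samples containing
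a given ID is a sum of independent indicators of total mean
$\sum_n k/n<1$, so $\expect[2^\lambda]=\prod_n(1+1/n)^k\le e$. By Markov's
inequality and a union bound, some ID is overloaded with probability at most
$me2^{-\Delta}\le\delta/2$. Outside this event the algorithm agrees with the
ideal one, which we now analyze.

By Fact~\ref{fact:hoeffding}, all $L$ averages $\bar s_n$ lie within
$\gamma^2\beta$ of their means, except with probability
$2Le^{-k\gamma^4\beta^2/2}\le\delta/2$. When they do, Lemma~\ref{lem:vote}
gives
\[
  D-\frac{D^2}{n}-2\beta n\ \le\ \tilde D_n\ \le\ D
  \qquad\text{for every scale } n .
\]
In particular $\tilde D\le D$. Now take the least scale $n\ge2D/\eps$; there is
one, as $2^Lk\ge2m/\eps$. Then $n\le2k+4D/\eps$, and so
\[
  \tilde D\ \ge\ \tilde D_n\ \ge\
  D-\frac{\eps D}{2}-\frac{8\beta D}{\eps}-4\beta k
  \ =\ (1-\eps)D-4\beta k .
\]
The choice of parameters gives
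$4\beta k=O(\eps^{-2}\alpha^{-4}\log^5(m/\delta))$.

Finally, there are $kL$ counters of $O(L\log(mk)+\log Z)$ bits each, and every
operation makes at most two passes over them. All the probabilities are dyadic,
so they can be sampled exactly from fair bits.
\end{proof}

\subsection{Lower Bounds}

We turn to the companion result, that the multiplicative error cannot be
removed~\cite[Corollaries~1 and~2]{MMNW10}. Related bounds are known for
approximate pan-privacy~\cite{BCJM} and for two-party
protocols~\cite{MMPRTV,HMST}, the latter with a better dependence on the
success probability. Our aim is only a short proof.

As in~\cite{MMNW10}, we follow a hidden input by a random one. We use the
observation of McGregor et al.~\cite{MMPRTV} that each input bit stays
unpredictable given a private view. In place of decoding we draw a second input
consistent with the memory, a collision argument of the kind familiar from the
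leftover hash lemma~\cite{ILL}. The proof needs privacy only for the memory,
and only when one unit update changes its ID. It therefore applies under the
definition in~\cite{MMNW10} as well.

\begin{theorem}\label{thm:lower}
Let $\alpha>0$. Suppose an $\alpha$-pan-private algorithm, with any amount of
memory, returns $D\pm E$ with probability at least $\theta$ on every stream of
unit insertions. Then
\[
  2E+1\ \ge\ \theta^2\sqrt{\frac{m}{2(1+e^\alpha)}} .
\]
\end{theorem}
\begin{proof}
Let $K=\lfloor m/2\rfloor$ and label $2K$ of the IDs by
$\{1,\dots,K\}\times\{0,1\}$. For $x\in\{0,1\}^K$, let the stream $S_x$ insert
each ID $(i,x_i)$ once. Then $S_x$ followed by $S_y$ has distinct count
$K+H(x,y)$, where $H$ is the Hamming distance. Choose $x$ and $y$ independently
and uniformly. Let $\sigma$ be the memory after $S_x$, and let $K+w$ be the
final answer. Draw $x'$ afresh from the conditional distribution of $x$ given
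$\sigma$, and put $h=H(x,x')$.

\emph{The answer often fits both inputs.} The algorithm continues from $\sigma$
alone, so $x$ and $x'$ are independent and identically distributed given
$(\sigma,y,w)$. Let $q$ be the conditional probability that
$|w-H(x,y)|\le E$. Then
\[
  \Pr\bigl[\,|H(x,y)-H(x',y)|\le2E\,\bigr]\ \ge\ \expect[q^2]\ \ge\ \theta^2 .
\]
The string $y$ is independent of $(x,x')$. So, given $x$ and $x'$, the
difference $H(x,y)-H(x',y)$ is a sum of $h$ independent fair signs. It has at
most $2E+1$ possible values in $[-2E,2E]$, each of probability at most
$2^{-h}\binom{h}{\lfloor h/2\rfloor}\le(h+1)^{-1/2}$. By Jensen's inequality,
\begin{equation}\label{eq:collision}
  \theta^2\le(2E+1)\sqrt{\expect[1/(h+1)]}.
\end{equation}

\emph{The two inputs are far apart.} By privacy and Bayes' rule, strings that
differ in one bit have conditional probabilities within a factor $e^\alpha$ of
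each other, given $\sigma$. Summing over the later bits shows that
$x'_i\ne x_i$ with probability at least $\rho=1/(1+e^\alpha)$, given $\sigma$,
$x$ and $x'_1,\dots,x'_{i-1}$. Hence $\expect[z^h]\le(1-\rho+\rho z)^K$ for
$z\in[0,1]$. Integrating over $z$ gives
\[
  \expect\Bigl[\frac1{h+1}\Bigr]\le\frac1{\rho(K+1)}\le\frac{2}{\rho m},
\]
and~\eqref{eq:collision} finishes the proof.
\end{proof}

The state vectors of $S_x$ and $S_y$ have dot product $K-H(x,y)$, so the same
proof gives the dot product lower bound of~\cite{MMNW10}.

\section{Concluding Remarks}\label{sec:end}

On the real line, noise must be scaled to the largest change that a user can
cause. In a finite group, a nearly uniform distribution hides every change at
once. With this substitution, the theorem of Mir et al.\ reduces to computing
the mean of one bit and averaging independent copies of it. We have not tried
to find the best dependence of the additive error on $\eps$ and $\alpha$, and
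it would be interesting to reach it by an equally short argument.

\end{document}
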